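# Learning Arbitrary Mixtures of Correlated Thurstone Models from Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank aggregation for a population of $k$ unknown types of users. Each type follows Thurstone's model in its general form: the perceived scores of the $n$ items are Gaussian with unknown mean and unknown covariance. Each user reports one ranking, and the user's type is hidden. For bounded scores and nondegenerate noise, we prove that rankings of $h$ items identify every such population up to shift and scale, where $h$ does not depend on $n$. No separation, genericity or independence is assumed. The main step is an inequality showing that the distance between two ranking distributions controls, up to a constant factor, the distance between the suitably scaled distributions of hidden scores. For fixed $k$, this gives a polynomial-time algorithm that learns all weights, means and covariances to accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log n$ complete rankings. For independent noise with unknown variances, the shortest identifying list has between $3k$ and $6k+2$ items.

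## 1 Introduction

Rank aggregation infers preferences over a set of items from the orderings that users report. Thurstone (1927) modeled such an ordering as the result of sorting a hidden Gaussian vector of scores. His general model, also called the multinomial probit, gives each item its own variance and lets similar items be correlated. Most theory concerns the special case of independent, identically distributed noise and a single kind of user.

Real populations are heterogeneous. Jin, Xu, Gu and Farnoud (2019) gave each user an accuracy level, which is negative for an adversarial user, and proved local convergence of alternating gradient descent on pairwise comparisons. They asked for guarantees that need no good starting point and that cover rankings of several items. In their model all users still share one score vector. More generally, groups of users may differ in what they prefer, in which items they judge accurately, and in which items they regard as alike.

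With all of these differences allowed, the hidden scores follow an arbitrary mixture of Gaussians. If the scores were observed, the mixture could be learned in polynomial time for any fixed number of components (Moitra and Valiant, 2010; Belkin and Sinha, 2010). We ask whether this remains true when only the order of the coordinates is observed. Moments of the scores are then unavailable, and ranking probabilities are orthant integrals with no closed form. To our knowledge, even the identifiability of two correlated types was unknown.

**Our Contributions:**

- We prove that, once there are enough items, the total variation distance between the ranking laws of two mixtures is equivalent to that between their rescaled score laws (Theorem 5.2). Hence every mixture satisfying Condition 5.1 is identifiable from lists of bounded length.
- We give an algorithm that needs no initialization and runs in polynomial time for fixed $k$. If each user ranks $\ell$ items, it needs $(n/\ell)^2\,\mathrm{poly}(1/\varepsilon)\log n$ users (Theorem 5.5).
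- For independent noise with unknown variances, we determine the necessary list length up to a factor of about two, with no boundedness assumption (Theorem A.1).

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 gives the algorithm. Section 5 states the main results and Section 6 concludes. All proofs are in the appendices.

## 2 Additional Related Work

Zhao, Villamil and Xia (2018) studied mixtures of $k$ random utility models with independent noise. They proved non-identifiability for symmetric noise on at most $2k-1$ items, and generic identifiability on at least $\max\{4k-2,6\}$ items. A generic result excludes an exceptional set of parameters and gives no uniform sample bound. Zhao, Piech and Xia (2016) and Zhao and Xia (2019) obtained related results for Plackett–Luce mixtures. The latter paper names efficient learning of general random utility mixtures as future work. The algorithms of Oh and Shah (2014) and Nguyen and Zhang (2023) have guarantees under nondegeneracy or separation conditions. Liu and Moitra (2018) learned mixtures of any constant number of Mallows models.

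For correlated noise, the closest work is that of Cherapanamjeri, Daskalakis, Farina and Mohammadpour (2025). They showed that a single probit model cannot be learned from pairwise comparisons but can be learned from rankings of three items. This is the case $k=1$ of our problem.

Several of our tools come from elsewhere. Lemma B.1 is a pointwise version of the "strong observability" of Liu and Moitra (2022), and its proof uses the differential operators of Liu and Moitra (2021). Reducing to a few coordinates and then applying real algebraic geometry follows Belkin and Sinha (2010). Extracting almost exchangeable subsequences is classical (Brunel and Sucheston, 1974; Aldous, 1977). We also use barycentric spanners (Awerbuch and Kleinberg, 2004) and greedy basis selection (DeVore, Petrova and Wojtaszczyk, 2013). The main new ingredient is Lemma B.3, which achieves exchangeability with an error that is small relative to the distance between two mixtures, however close they are.

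## 3 Modeling Heterogeneous and Correlated Preferences

There are $n$ items and $m$ users. A *type* is a pair $\theta=(s,\Sigma)$ with $s\in\mathbb R^n$ and $\Sigma$ positive definite. A user of this type draws $Z\sim N(s,\Sigma)$ and, when shown a set $V\subseteq[n]$, ranks its items by decreasing $Z_i$. We write $P^V_\theta$ for the law of this ranking and $G^V_\theta$ for the law of the differences $(Z_i-Z_j)_{i,j\in V}$. The total variation norm of a signed measure is denoted by $\|\cdot\|_1$.

### 3.1 The Mixture Model

A *population* is a probability measure $\mu=\sum_{a=1}^k\alpha_a\delta_{\theta_a}$. Weights may vanish and types may coincide, so $k$ is only an upper bound. Users draw their types independently from $\mu$. A ranking of $V$ therefore has law $P^V_\mu=\sum_a\alpha_aP^V_{\theta_a}$.

A user with accuracy $\gamma_u$ in the heterogeneous Case V model of Jin et al. has type $(\gamma_us,I)$. That model, with at most $k$ accuracy levels of either sign, is a special case.

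### 3.2 Symmetries and the Error Metric

Rankings do not change if all scores are shifted by a common random amount. They also do not change if $\theta$ is replaced by $\gamma\theta=(\gamma s,\gamma^2\Sigma)$ with $\gamma>0$. We call $\theta$ and $\theta'$ *equivalent on $V$* if $G^V_{\theta'}=G^V_{\gamma\theta}$ for some $\gamma>0$, and *equivalent* if this holds for $V=[n]$.

Put $Y_i=Z_i-Z_1$. The equivalence class of a type is described by its *coordinates*
$$
\frac{\mathbb E Y_i}{\sqrt{\operatorname{Var}Y_2}}\quad(2\le i\le n),\qquad \frac{\operatorname{Cov}(Y_i,Y_j)}{\operatorname{Var}Y_2}\quad(2\le i\le j\le n).
$$
We list them as $y_e$, $e\in\mathcal E$, where $|\mathcal E|\le n^2$. Each coordinate depends on items $1,2$ and at most two others. We measure error by the Wasserstein distance
$$
W(\mu,\nu)=\inf\ \mathbb E\max_{e}|y_e-y'_e|,
$$
where the infimum is over couplings of the coordinate vectors $y\sim\mu$ and $y'\sim\nu$. In particular, a type of weight $\alpha$ in $\mu$ is entrywise within $W/\alpha$ of some type in $\nu$. For $V\supseteq\{1,2\}$, we define $W_V$ in the same way using only the coordinates of the items in $V$.

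## 4 Estimation and Rank Aggregation

The algorithm fits mixtures on small sets of items and then joins the fits. Matching types across fits would fail for types that are close. Instead we use the fact that the coordinates, viewed as functions on the support of $\mu$, span a space of dimension at most $k$. We select $k$ of them, called pivots, and regress the others on these.

Let $h=h(2k,B)\ge 2k+4$ be the integer from Theorem 5.2, and let $\Lambda=2\cdot3^k$.

**Algorithm 1 (Local fitting with greedy pivots).** The inputs are $k$, $B$, a list length $\ell$ with $h\le\ell\le n$, and a tolerance $\zeta$. Start with an empty list $J$ of pivots. For $t=0,\dots,k$:

1. Choose a set $A$ of $h-2$ items that contains $1$, $2$ and all items on which the pivots depend.
2. Ask each of $\lfloor m/(k+1)\rfloor$ new users to rank $A$ together with $\ell-h+2$ other items chosen uniformly at random.
3. For each $e\in\mathcal E$, extend $A$ to a set $H_e$ of $h$ items containing the items of $e$. Let $\hat P_e$ be the empirical ranking law on $H_e$ among the users of this round who were shown all of $H_e$.
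4. By grid search, find a population $\hat\mu_e$ on $H_e$, with $k$ types satisfying Condition 5.1, that minimizes $\|P^{H_e}_{\hat\mu_e}-\hat P_e\|_1$ to within $\zeta$.
5. Let $\hat b_e$ minimize $\int|y_e-\langle b,y_J\rangle|\,d\hat\mu_e$ over $\|b\|_1\le\Lambda$. If $t<k$, append to $J$ an index $e$ for which this minimum is largest.

Take any fit $\hat\mu_{e_0}$ from the last round. Output its image $\hat\mu$ under the linear map $y_J\mapsto(\langle\hat b_e,y_J\rangle)_{e\in\mathcal E}$.

When $\ell=n$, every user ranks all items, so the algorithm applies to passively collected data.

## 5 Theoretical Analysis

We need one condition. It concerns each type separately and says nothing about how the types relate to one another.

**Condition 5.1 (Bounded scores and nondegenerate noise).** For a constant $B\ge1$, every type satisfies $\|s\|_\infty\le B$, $\max_i\Sigma_{ii}\le B$ and $\Sigma\succeq I$.

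The largest eigenvalue of $\Sigma$ may be of order $n$, so strong common factors are allowed.

**Theorem 5.2 (Rankings control scores).** For every $r\ge1$ and $B\ge1$ there is an integer $h=h(r,B)\ge r+4$ with the following property. Let $n\ge h$, and let $\theta_1,\dots,\theta_r$ satisfy Condition 5.1. Then there are a set $H$ of $h$ items and factors $\gamma_1,\dots,\gamma_r\in[(3B)^{-1/2},\sqrt2]$ such that, for all $c\in\mathbb R^r$ and all $V\subseteq[n]$,
$$
\Big\|\sum_{a=1}^r c_a\,G^V_{\gamma_a\theta_a}\Big\|_1\le C\,\Big\|\sum_{a=1}^r c_a\,P^H_{\theta_a}\Big\|_1 .
$$
The constant $C$ depends only on $r$, $B$ and $|V|$.

**Corollary 5.3 (Identifiability).** Let $n\ge h=h(2k,B)$, and let $\mu,\nu$ be populations of at most $k$ types satisfying Condition 5.1. If $P^H_\mu=P^H_\nu$ for every set $H$ of $h$ items, then $W(\mu,\nu)=0$.

**Remark 5.4.** For $V=H$, the reverse inequality in Theorem 5.2 holds with constant $1$, because a ranking is a function of the score differences. The two distances are therefore equivalent. This holds uniformly as types merge or weights vanish.

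**Theorem 5.5 (Polynomial learnability).** For every $k$ there is $\kappa=\kappa(k)>0$, and for every $B$ there is $C=C(k,B)$, such that the following holds. Let $\mu$ have at most $k$ types satisfying Condition 5.1. Let $h(2k,B)\le\ell\le n$ and $\varepsilon\in(0,1)$, and suppose that
$$
m\ge C\,(n/\ell)^2\,\varepsilon^{-2/\kappa}\log n .
$$
Run Algorithm 1 with $\zeta$ a sufficiently small constant multiple of $\varepsilon^{1/\kappa}$. Then $W(\hat\mu,\mu)\le\varepsilon$ with probability at least $1-1/n$, and the running time is at most $Cn^2(m+\varepsilon^{-C})$.

**Remark 5.6.** The list length does not grow as $\varepsilon\to0$. The factor $(n/\ell)^2$ is needed even for $k=1$, since a single correlated pair is invisible until some user is shown both of its items. The exponent of $1/\varepsilon$ must be at least $4k-2$, even if the scores themselves are observed (Heinrich and Kahn, 2018).

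The proof of Theorem 5.2 looks for a large set of items that are nearly exchangeable under every type. Such a set acts as a ruler: the position of another item among its members reveals that item's score, in a unit that depends on the type. Ramsey's theorem supplies an approximate ruler, but with a fixed error, which would swamp the difference between two close mixtures. We correct the ruler by small linear combinations of items, and we bound the remaining error by moments of the mixtures themselves. The error is then a small multiple of the quantity being estimated and can be absorbed.

## 6 Conclusions and Future Work

For a fixed number of types, mixtures of correlated Thurstone models are identifiable and learnable in polynomial time from rankings of bounded length, with no separation between types.

The result settles what is possible and does not yet give a practical method. Our $h$ comes from iterated pigeonhole and Ramsey arguments and is enormous, whereas the lower bound is $3k$. Appendix A shows that linear length suffices for independent noise, and it would be valuable to prove this for correlated noise. The best exponent $\kappa(k)$ and the case of correlated non-Gaussian noise also remain open.

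## Appendix A: Implications for Independent Noise

Thurstone's Case III is the model in which $\Sigma$ is diagonal with unknown positive entries. We call such types *diagonal*.

**Theorem A.1.**

(a) Let $n\ge6k+2$. Two populations of at most $k$ diagonal types that have the same ranking law on every set of $6k+2$ items satisfy $W=0$. Condition 5.1 is not needed.

(b) Let $n\ge3k$ and $B>1$. There are two populations of $k$ diagonal types satisfying Condition 5.1, with $W>0$, that have the same ranking law on every set of at most $3k-1$ items.

**Corollary A.2.** For diagonal types, with the fits in Algorithm 1 restricted to diagonal types, Theorem 5.5 holds with $h=6k+2$ and an exponent $\kappa=\kappa(k,B)$.

## Appendix B: Proofs for the General Model

### B.1 Notation and Lemmas

Fix the types $\theta_1,\dots,\theta_r$ and put $D=4^r$. The bold symbols $\mathbf E$, $\mathbf{Var}$ and $\mathbf{Cov}$ denote vectors in $\mathbb R^r$ whose $a$-th entry is computed under $\theta_a$. Such vectors are multiplied entrywise. We write $\operatorname{aco}$ for the convex hull of a set together with its negative, and define
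$$
\mathcal M_p=\operatorname{aco}\{\mathbf E[Y_{i_1}\cdots Y_{i_p}]:i_1,\dots,i_p\in[n]\}\subset\mathbb R^r .
$$

We use three standard facts.

- **Spanners.** A finite set in $\mathbb R^q$ contains at most $q$ vectors of which every member is a linear combination with coefficients in $[-1,1]$. To see this, choose from the set a basis of its span with maximal volume and apply Cramer's rule.
- **Cells.** A compact symmetric convex set $\mathcal K\subset\mathbb R^q$ can be partitioned into at most $(1+4/\eta)^q$ cells, such that two points of one cell differ by an element of $\eta\mathcal K$. This is the volume bound for nets.
- **Independence.** Distinct Gaussian laws, degenerate or not, are linearly independent. On a generic line their moment generating functions have distinct growth rates.

A Gaussian law is *$K$-regular* if its mean has norm at most $K$ and its covariance has eigenvalues in $[1/K,K]$. For a signed density $u$ on $\mathbb R^d$, let
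$$
\delta(u)=\max_{|\alpha|\le D}\Big|\int z^\alpha u(z)\,dz\Big|.
$$

The first lemma bounds a combination of Gaussians by its low moments. It matters that $D$ does not depend on $d$.

**Lemma B.1.** Let $u$ be a linear combination of at most $2r$ $K$-regular Gaussian densities on $\mathbb R^d$. For every $N$,
$$
|u(z)|\le C\,\delta(u)\,(1+|z|)^{-N},\qquad C=C(r,K,d,N).
$$
Moreover, a linear combination of at most $2r$ arbitrary Gaussian laws, possibly degenerate, is zero if its moments of degree at most $D$ vanish.

The second lemma treats an exact ruler. Let $\xi_1,\dots,\xi_t$ be independent standard normal variables with average $\bar\xi$. Let $\mathcal R_t$ be the Markov kernel that sends $x\in\mathbb R^d$ to the ranking of $(x_1,\dots,x_d,\xi_1-\bar\xi,\dots,\xi_t-\bar\xi)$.

**Lemma B.2.** There are $t\ge2$ and $C$, depending only on $r,K,d$, such that $\delta(u)\le C\|\mathcal R_tu\|_1$ for every linear combination $u$ of at most $2r$ $K$-regular Gaussian densities on $\mathbb R^d$.

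The third lemma finds a ruler among the items.

**Lemma B.3.** Let $d,t\ge2$. Let $\eta>0$ be small enough in terms of $r,B,d,t$, and let $n$ be large enough in terms of $r,d,t,\eta$. For every set $S\ni1$ of $d$ items, there are a set $R$ of $t$ other items and, for each type, a Gaussian vector $Y'=(Y'_i)_{i\in S\cup R}$ with $Y'_1=0$, such that:

1. $Y'_S$ has the same law as $Y_S$, and the law of $Y'$ is invariant under permutations of $R$;
2. all means and covariances of $Y'$ are within $C_0\eta$ of those of $Y_{S\cup R}$;
3. for $p\le D$ and $i_1,\dots,i_p\in S\cup R$,
$$
\mathbf E[Y'_{i_1}\cdots Y'_{i_p}]-\mathbf E[Y_{i_1}\cdots Y_{i_p}]\in C_0\eta\,\mathcal M_p .
$$

Here $C_0$ depends only on $r$ and $B$.

### B.2 Proof of Theorem 5.2 and Corollary 5.3

**Choice of the items.** For each $p\le D$, take a spanner of the vectors that generate $\mathcal M_p$. Together these spanners involve at most $rD^2$ items. Let $S$ be a set of exactly $d=rD^2+1$ items containing them and item $1$. Then, for every $b\in\mathbb R^r$ and $p\le D$,
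$$
\sup_{x\in\mathcal M_p}|\langle b,x\rangle|\le r\max_{i_1,\dots,i_p\in S}\big|\langle b,\mathbf E[Y_{i_1}\cdots Y_{i_p}]\rangle\big|. \tag{1}
$$
Put $K=10Bd$ and take $t$ from Lemma B.2. We will fix a small $\eta$ depending only on $r$ and $B$. Let $h\ge\max\{d+t,r+4\}$ be large enough that Lemma B.3 applies whenever $n\ge h$. Take $R$ and $Y'$ from that lemma, and let $H$ be any set of $h$ items containing $S\cup R$.

**Choice of the scales.** For distinct $j,l\in R$, define $\gamma_a>0$ by $\gamma_a^{-2}=\frac12\operatorname{Var}_a(Y'_j-Y'_l)$. The same expression without primes lies in $[1,2B]$. By part 2 of Lemma B.3, $\gamma_a^{-2}\in[1/2,3B]$ for small $\eta$.

Let $\bar Y'$ be the average of $Y'_j$ over $j\in R$. Under type $a$, put $X=\gamma_a(Y'_i-\bar Y')_{i\in S}$. By exchangeability, the vector $\gamma_a(Y'_j-\bar Y')_{j\in R}$ is uncorrelated with $X$, hence independent of it, and has the law of $(\xi_j-\bar\xi)_j$. So the ranking of $Y'$ has law $P'_a=\mathcal R_tu_a$, where $u_a$ is the density of $X$.

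The vector $(Z_i-t^{-1}\sum_{j\in R}Z_j)_{i\in S}$ has covariance $\succeq I$, variances at most $4B$, and means at most $2B$ in absolute value. By part 2 again, $u_a$ is $K$-regular for small $\eta$. In the same way, the laws of $\gamma_aY_{S\cup R}$ and $\gamma_aY'$, with the zero coordinate dropped, are $10B(d+t)$-regular.

**The inequality.** Fix $c\in\mathbb R^r$ and let
$$
\delta=\max_{p\le D}\ \max_{i_1,\dots,i_p\in S}\Big|\sum_ac_a\gamma_a^p\,\mathbb E_a[Y_{i_1}\cdots Y_{i_p}]\Big| .
$$
The vector $(X_i-X_1)_{i\in S}$ has the law of $\gamma_aY_S$. Hence Lemma B.2 gives
$$
\delta\le2^D\,\delta\Big(\sum_ac_au_a\Big)\le C_1\Big\|\sum_ac_aP'_a\Big\|_1. \tag{2}
$$

Next consider the signed measure
$$
\sum_ac_a\big[\operatorname{law}_a(\gamma_aY')-\operatorname{law}_a(\gamma_aY_{S\cup R})\big],
$$
which combines $2r$ regular Gaussians. Apply part 3 of Lemma B.3, and then (1) with $b=(c_a\gamma_a^p)_a$. This shows that its moments of degree at most $D$ are bounded by $C_0r\eta\delta$. By Lemma B.1, its total variation norm is at most $C_2\eta\delta$. Passing to rankings cannot increase this norm, so
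$$
\Big\|\sum_ac_a\big(P'_a-P_{\theta_a}^{S\cup R}\big)\Big\|_1\le C_2\eta\delta. \tag{3}
$$

The constants $C_1$ and $C_2$ depend only on $r$ and $B$, and not on $\eta$. Choose $\eta$ so that also $C_1C_2\eta\le1/2$. Then (2) and (3) give $\delta\le2C_1\|\sum_ac_aP^H_{\theta_a}\|_1$. By (1), for all $p\le D$ and all $i_1,\dots,i_p\in[n]$,
$$
\Big|\sum_ac_a\gamma_a^p\,\mathbb E_a[Y_{i_1}\cdots Y_{i_p}]\Big|\le2rC_1\Big\|\sum_ac_aP^H_{\theta_a}\Big\|_1. \tag{4}
$$
We may enlarge $V$ so that it contains items $1$ and $2$. Applying Lemma B.1 to the laws of $\gamma_aY_{V\setminus\{1\}}$ proves Theorem 5.2.

For Corollary 5.3, list the $r=2k$ types of $\mu$ and $\nu$. Let $c$ consist of the weights of $\mu$ and the negated weights of $\nu$, and take $V=[n]$. Then $\sum_ac_aG^{[n]}_{\gamma_a\theta_a}=0$. By linear independence of distinct Gaussians, $\mu$ and $\nu$ give equal weight to each equivalence class. ∎

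### B.3 Proof of Theorem 5.5

We first convert the moment bound (4) into a bound on parameters.

**Lemma B.4.** There are $\kappa=\kappa(k)>0$ and $C=C(k,B)$ with the following property. Let $\{1,2\}\subset V\subseteq H$, with $|V|=2k+4$ and $|H|=h(2k,B)$. Any two populations on $H$ with at most $k$ types satisfying Condition 5.1 obey
$$
W_V(\mu,\nu)\le C\|P^H_\mu-P^H_\nu\|_1^\kappa .
$$

**Sampling.** Condition on the earlier rounds. A user is shown all of $H_e$ with probability
$$
\frac{(\ell-h+2)(\ell-h+1)}{(n-h+2)(n-h+1)}\ge\Big(\frac{\ell}{hn}\Big)^2,
$$
and then contributes an independent sample from $P^{H_e}_\mu$. Apply the Chernoff and Hoeffding bounds, with a union bound over rounds, indices $e$ and rankings of $H_e$. If $m\ge C(n/\ell)^2\zeta^{-2}\log n$, then with probability at least $1-1/n$ we have $\|\hat P_e-P_\mu^{H_e}\|_1\le\zeta$ throughout. We work on this event.

Every fit then satisfies $\|P^{H_e}_{\hat\mu_e}-P^{H_e}_\mu\|_1\le3\zeta$. The coordinates $y_e$ and $y_J$ depend on at most $2k+4$ items. Put $\tau=(1+\Lambda)C(3\zeta)^\kappa$, with $C$ from Lemma B.4, and write $\|\cdot\|$ for the norm of $L^1(\mu)$. Since $|y_e-\langle b,y_J\rangle|$ is $(1+\Lambda)$-Lipschitz, for all $\|b\|_1\le\Lambda$ we have
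$$
\Big|\int|y_e-\langle b,y_J\rangle|\,d\hat\mu_e-\|y_e-\langle b,y_J\rangle\|\Big|\le\tau. \tag{5}
$$

**The pivots.** Let the pivots be $j_1,\dots,j_k$, and define
$$
\rho_t(e)=\min_{\|b\|_1\le\Lambda}\Big\|y_e-\sum_{i\le t}b_iy_{j_i}\Big\|,\qquad\rho_t=\max_e\rho_t(e).
$$
We claim that $\rho_k\le4\tau$. Suppose not. Since $\rho_t$ is nonincreasing, (5) gives $\rho_t(j_{t+1})\ge\rho_t-2\tau\ge\rho_t/2>0$ for all $t<k$.

We show by induction on $t$ that $\rho_t(e)$ equals the distance from $y_e$ to $L_t=\operatorname{span}(y_{j_1},\dots,y_{j_t})$. This is clear for $t=0$. For larger $t$, let $g=y_e-\sum_{i\le t}b_iy_{j_i}$ attain that distance. For each $i\le t$ we have $\|g\|\le\rho_{i-1}$. The triangle inequality modulo $L_{i-1}$ therefore yields
$$
|b_i|\,\rho_{i-1}/2\le\Big(2+\sum_{l>i}|b_l|\Big)\rho_{i-1}.
$$
Going down from $i=t$ gives $2+\|b\|_1\le2\cdot3^t\le\Lambda$. So $b$ satisfies the constraint, which completes the induction.

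It follows that the $k$ pivots are linearly independent in $L^1(\mu)$. This space has dimension at most $k$, so $\rho_k=0$, a contradiction.

**The output.** By the claim and (5), in the last round $\|y_e-\langle\hat b_e,y_J\rangle\|\le6\tau$ for every $e$. Since $\mu$ has at most $k$ atoms,
$$
\int\max_e|y_e-\langle\hat b_e,y_J\rangle|\,d\mu\le6k\tau .
$$
The output map is $\Lambda$-Lipschitz, so replacing $\mu$ by $\hat\mu_{e_0}$ adds at most $\tau$. Hence $W(\hat\mu,\mu)\le(6k+1)\tau\le\varepsilon$ for the stated $\zeta$.

Ranking probabilities on $h$ items are Lipschitz on the compact parameter set. They are integrals in fixed dimension, so quadrature computes them to accuracy $O(\zeta)$ in time $\zeta^{-O(1)}$. Each of the at most $(k+1)n^2$ fits thus takes time $\zeta^{-O(1)}$. Step 5 is a linear program of constant size, and forming the empirical laws takes time $O(mn^2)$. ∎

## Appendix C: Proofs for Independent Noise

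### C.1 Proof of Theorem A.1(a)

Write $d_{ij}=\operatorname{Var}(Z_i-Z_j)$. We begin with three observations.

*First, the ranking law on a triple determines the type on that triple up to equivalence* (see also Cherapanamjeri et al., 2025). Pairwise probabilities give the ratios $(s_i-s_j)/\sqrt{d_{ij}}$. Given these, the probability that $i$ is ranked first is strictly increasing in the correlation of $Z_i-Z_j$ and $Z_i-Z_l$, because its derivative is a bivariate normal density (Plackett, 1954). These correlations are the cosines of the angles of the triangle with side lengths $\sqrt{d_{ij}}$. They determine the sides up to a common factor.

*Second, few items are needed to distinguish diagonal types.* For such types $2\Sigma_{ii}=d_{ij}+d_{il}-d_{jl}$. So on three or more items, equivalence means $s'=\gamma s+\text{const}$ and $\Sigma'=\gamma^2\Sigma$. Any two items fix $\gamma$ and the constant. Hence types that are equivalent on every triple $\{1,2,l\}$ are equivalent. Starting from $\{1,2\}$ and adding one item at a time, we see that $r$ pairwise inequivalent types remain pairwise inequivalent on some set $A$ of at most $r+1$ items.

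*Third, rankings of disjoint sets are independent under each diagonal type.* Thus, if $\sum_ac_aP^{[n]}_{\theta_a}=0$ and $g$ is a function of the ranking of a set $T$, then
$$
\sum_ac_a\,\mathbb E_a[g]\,P^{[n]\setminus T}_{\theta_a}=0. \tag{6}
$$

We prove by induction on $r$ that $r$ pairwise inequivalent diagonal types on $n\ge3r+2$ items have linearly independent ranking laws. Part (a) follows by merging equivalent types of the two populations and restricting to $6k+2$ items that contain $A$.

The case $r=1$ is trivial. Suppose that $r\ge2$ and $\sum_ac_aP^{[n]}_{\theta_a}=0$ with all $c_a\ne0$. Let $R=[n]\setminus A$, so that $|R|\ge2r+1$.

**Case 1: the types are not all equivalent on some triple $T\subset R$.** By the first observation, there is $g$ such that $\mathbb E_ag$ vanishes for some $a$ but not for all. Then (6) is a nontrivial relation among at most $r-1$ inequivalent types on $n-3$ items. This contradicts the induction hypothesis.

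**Case 2: the types are all equivalent on $R$.** Rescale and shift them so that their parameters on $R$ coincide. For some $i\in A$, the score $Z_i$ then has $w\ge2$ distinct laws across the types. Choose $q=2w-2$ items $j_1,\dots,j_q$ of $R$, with densities $f_1,\dots,f_q$, and let $T=\{i,j_1,\dots,j_q\}$. At least three items of $R$ remain outside $T$.

We claim that the $w$ ranking laws on $T$ are linearly independent. The argument is the usual one for Chebyshev systems. Given a nontrivial relation, let $u_0\ne0$ be the corresponding combination of the densities of $Z_i$, and put
$$
u_p(x)=f_p(x)\int_x^\infty u_{p-1}(z)\,dz .
$$
The relation applied to the event $Z_i>Z_{j_1}>\dots>Z_{j_p}$ says that $\int u_p=0$, for each $0\le p\le q$. No $u_p$ is identically zero, so $u_q$ changes sign. The function $\int_x^\infty u_{p-1}$ has the sign of $u_p$ and tends to zero at $\pm\infty$. By the mean value theorem, $u_{p-1}$ has at least one more sign change than $u_p$. So $u_0$ changes sign at least $2w-1$ times.

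However, a nonzero combination of $w$ Gaussian densities with distinct variances has at most $2w-2$ zeros (Kalai, Moitra and Valiant, 2010). Perturbing the variances shows that $u_0$ has at most $2w-2$ sign changes. This proves the claim.

Consequently there is $g$ with $\mathbb E_ag=1$ if $Z_i$ has the first of its $w$ laws, and $\mathbb E_ag=0$ otherwise. At most $r-w+1$ types survive in (6). They agree on $T\cup R$, so their parameters differ outside $T$. They are still inequivalent there, because the three remaining items of $R$ fix the scale and shift. Finally, $n-(2w-1)\ge3(r-w+1)+2$ since $w\ge2$. This again contradicts the induction hypothesis. ∎

### C.2 Proof of Theorem A.1(b) and Corollary A.2

As in Zhao, Piech and Xia (2016), we vary a single item. Let all scores except $Z_1$ be standard normal. Under type $a$, let the mean and variance of $Z_1$ range over the $a$-th of $k$ disjoint open discs in $(0,1)\times(1,B)$. With positive weights, this parametrizes distinct populations by an open subset of $\mathbb R^{3k-1}$.

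By symmetry, all ranking laws on at most $3k-1$ items are determined by the law of the position of item $1$ among $3k-1$ items. This law is a point of $\mathbb R^{3k-2}$ that depends continuously on the parameters. By invariance of domain, the map is not injective. This proves (b).

For Corollary A.2, we only need Lemma B.4 with $|H|=6k+2$. Ranking probabilities are real analytic in the parameters. Hence $\|P^H_\mu-P^H_\nu\|_1$ and $W_H(\mu,\nu)$ are continuous subanalytic functions on a compact semialgebraic set. By part (a), the second vanishes wherever the first does. The Łojasiewicz inequality stated in Section D.4 also holds for such functions (Bierstone and Milman, 1988), and gives the required bound. ∎

## Appendix D: Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

Let $\hat u$ be the Fourier transform of $u$. Fix a unit vector $\omega$ and a multi-index $\beta$. Then
$$
\phi_0(x):=(\partial^\beta\hat u)(x\omega)=\sum_{a=1}^{2r}p_a(x)e^{Q_a(x)},\qquad Q_a(x)=\mathrm i\,m_ax-v_ax^2/2,
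$$
where $\deg p_a\le|\beta|$, $|m_a|\le K$ and $1/K\le v_a\le K$.

The operator $\mathcal D_a=\frac d{dx}-Q_a'$ replaces $p_a$ by $p_a'$ and raises the degree of each other $p_b$ by at most one. For $a=1,\dots,2r$ in turn, apply $\mathcal D_a$ exactly $2^{a-1}(|\beta|+1)$ times. Before stage $a$, all degrees are less than $2^{a-1}(|\beta|+1)$, so that stage removes the $a$-th term. We obtain functions $\phi_0,\phi_1,\dots,\phi_L=0$ with $L=(D-1)(|\beta|+1)$. Each arises from the previous one by a single operator $\mathcal D_a$.

For $\beta=0$, this is a monic linear differential equation of order $D-1$ for $\phi_0$. Its coefficients are polynomials of bounded degree with bounded coefficients. Differentiating it repeatedly at $0$ gives $|\phi_0^{(j)}(0)|\le C_j\delta(u)$ for every $j$. Since $\omega$ is arbitrary, polarization bounds every moment of $u$ of degree $j$ by $C'_j\delta(u)$. The equation also holds for degenerate Gaussians, and uniqueness of its solutions proves the last assertion of the lemma.

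For general $\beta$, the moment bounds give $|\phi_j(0)|\le C\delta(u)$ for all $j\le L$. If $\phi_{j+1}=\mathcal D_a\phi_j$, then
$$
\phi_j(x)=e^{Q_a(x)}\phi_j(0)+\int_0^xe^{Q_a(x)-Q_a(y)}\phi_{j+1}(y)\,dy .
$$
For $0\le y\le x$ we have $|e^{Q_a(x)-Q_a(y)}|\le e^{-(x^2-y^2)/(2K)}$. Backward induction from $\phi_L=0$ gives
$$
|\phi_0(x)|\le C\delta(u)(1+x)^Le^{-x^2/(2K)}\qquad(x\ge0).
$$
Thus $\partial^\beta\hat u$ has $L^1$ norm at most $C\delta(u)$. Fourier inversion gives $|z^\beta u(z)|\le C\delta(u)$ for each $|\beta|\le N$. ∎

### D.2 Proof of Lemma B.2

By Lemma B.1, $|u|\le\delta(u)w$, where $w(z)=C(1+|z|)^{-D-d-1}$. For each $|\alpha|\le D$, choose a bounded continuous function $\psi_\alpha$ with $\int|z^\alpha-\psi_\alpha|\,w\le1/4$.

Let $N_i$ be the number of $j$ with $\xi_j-\bar\xi<x_i$, and put $\hat x_i=\Phi^{-1}\big(\frac{N_i+1}{t+2}\big)$, where $\Phi$ is the standard normal distribution function. The vector $\hat x$ is a function of the ranking, and it converges in probability to $x$ as $t\to\infty$. So $\psi_{\alpha,t}(x)=\mathbb E\psi_\alpha(\hat x)$ converges boundedly to $\psi_\alpha(x)$.

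By dominated convergence, there is $t$, independent of $u$, with $\int|z^\alpha-\psi_{\alpha,t}|\,w\le1/2$ for all $|\alpha|\le D$. Therefore
$$
\Big|\int z^\alpha u\Big|\le\frac{\delta(u)}2+\|\psi_\alpha\|_\infty\|\mathcal R_tu\|_1 .
$$
Taking the maximum over $\alpha$ and rearranging proves the lemma. ∎

### D.3 Proof of Lemma B.3

A *form* is a linear combination of $Y_2,\dots,Y_n$, and its *size* is the $\ell_1$ norm of its coefficients. By multilinearity, if $X_1,\dots,X_p$ have sizes at most $\lambda_1,\dots,\lambda_p$, then
$$
\mathbf E[X_1\cdots X_p]\in\lambda_1\cdots\lambda_p\,\mathcal M_p. \tag{7}
$$

We use the following procedure twice.

**Equalization.** Let $\mathcal L$ be a linear map from forms to $\mathbb R^q$, and suppose we are given at least $M(1+4/\eta)^q$ forms $X_1,X_2,\dots$. Put $\mathcal A=\operatorname{aco}\{X_j-X_l\}$. Then we can select $M$ of the forms and add an element of $\eta\mathcal A$ to each, so that $\mathcal L$ takes exactly the same value on all $M$ results.

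Indeed, the points $\mathcal L(X_j-X_1)$ lie in $\mathcal L(\mathcal A)$, so $M$ of them share a cell. Fix one index $j_0$ among these. For each of the others, $\mathcal L(X_{j_0}-X_j)=\mathcal L(E_j)$ for some $E_j\in\eta\mathcal A$, and we add $E_j$ to $X_j$.

Assume that $\eta\le1/6$. Let $M'$ be large enough for the use of Ramsey's theorem in Step 4; it depends only on $r,t,\eta$. Put $M=1+\lceil M'(1+4/\eta)^r\rceil$ and $b=rD+1$.

**Step 1: families with independent differences.** Choose disjoint sets $I_1,\dots,I_b\subset[n]\setminus S$. Their sizes are defined in increasing order of $g$ by
$$
|I_g|=\lceil M(1+4/\eta)^{q_g}\rceil,\qquad q_g=r\Big(1+d+bM+\sum_{g'<g}|I_{g'}|\Big).
$$
This is the only requirement on $n$.

Now take $g=b,b-1,\dots,1$ in decreasing order, and equalize the forms $Y_j$, $j\in I_g$, to obtain a family $F_g$ of $M$ forms. The map $\mathcal L(X)$ lists the following numbers under each of the $r$ types:

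- the mean of $X$;
- its covariance with each $Y_i$, for $i\in S\cup I_1\cup\dots\cup I_{g-1}$;
- its covariance with each member of $F_{g+1},\dots,F_b$.

There are at most $q_g$ such numbers. Each $F_g$ lies in the span of $\{Y_j:j\in I_g\}$. We therefore have the following property.

> **(P)** Under every type, the difference of two members of one family has mean zero. It is uncorrelated with $Y_S$ and with all members of all other families.

**Step 2: a base member in each family.** Pick $O_g\in F_g$. Equalize the other $M-1$ members with $\mathcal L(X)=\mathbf{Cov}(X,O_g)$, obtaining $M'$ forms. Redefine $F_g$ to consist of these forms and $O_g$.

The new members lie in the affine hull of the old ones, so (P) still holds. Each member differs from the $Y_j$ it came from by a form of size at most $2\eta+4\eta=6\eta$. In particular, it has size at most $2$.

**Step 3: bounding multiplication by variances.** Pool the vectors $\mathbf{Var}(X-X')$, over all pairs $X,X'$ that belong to a common family. Take a spanner of this pool, and set aside the at most $r$ families that supply it. Repeat with the remaining families, for $D$ stages in all.

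At least one family $F$ is never set aside. Let $O$ be its base member, and put
$$
\mathcal V=\operatorname{aco}\{\mathbf{Var}(X-X'):X,X'\in F\}.
$$
We claim that if $v_1,\dots,v_q\in\mathcal V$ and $X_1,\dots,X_p\in F\cup\{Y_i:i\in S\}$, with $p+2q\le D$, then
$$
v_1\cdots v_q\,\mathbf E[X_1\cdots X_p]\in(16r)^q\,2^p\,\mathcal M_{p+2q}. \tag{8}
$$

To prove this, expand $v_i$ in the spanner of stage $i$. The left side becomes a sum of at most $r^q$ terms, with coefficients in $[-1,1]$, of the form
$$
\mathbf{Var}(U_1)\cdots\mathbf{Var}(U_q)\,\mathbf E[X_1\cdots X_p].
$$
Here $U_1,\dots,U_q$ are differences from $q$ distinct families other than $F$. By (P) and joint normality, under every type they are centered, independent of one another, and independent of $(X_1,\dots,X_p)$. So the term equals $\mathbf E[U_1^2\cdots U_q^2X_1\cdots X_p]$. Each $U_i$ has size at most $4$, and (7) gives (8).

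**Step 4: the ruler.** Partition $\mathcal V$ into at most $(1+4/\eta)^r$ cells. Color each $X\in F\setminus\{O\}$ by the cell of $\mathbf{Var}(X-O)$, and color each pair $X,X'$ by the cell of $\mathbf{Var}(X-X')$. By the pigeonhole principle and Ramsey's theorem, there are $t$ members on which both colorings are constant. Call them $X_j$, $j\in R$, indexed by the items they came from.

By Step 2, $\mathbf{Cov}(X_j,O)$ does not depend on $j$. Consider the identities
$$
\begin{aligned}
\mathbf{Var}X_j&=\mathbf{Var}(X_j-O)-\mathbf{Var}\,O+2\,\mathbf{Cov}(X_j,O),\\
2\,\mathbf{Cov}(X_j,X_l)&=\mathbf{Var}X_j+\mathbf{Var}X_l-\mathbf{Var}(X_j-X_l).
\end{aligned}
$$
The first shows that any two of the vectors $\mathbf{Var}X_j$ differ by an element of $\eta\mathcal V$. The second then shows that any two of the vectors $\mathbf{Cov}(X_j,X_l)$, $j\ne l$, differ by an element of $2\eta\mathcal V$.

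Fix distinct $j_1,j_2\in R$. Give $Y'$ the means and covariances of $(Y_S,X_R)$, with two changes: every variance within $R$ becomes $\mathbf{Var}X_{j_1}$, and every other covariance within $R$ becomes $\mathbf{Cov}(X_{j_1},X_{j_2})$. This adds to the covariance a matrix $\Delta$ with entries in $2\eta\mathcal V$.

The set $\mathcal V$ is bounded in terms of $B$, and $X_j-Y_j$ has size at most $6\eta$. This gives part 2 of the lemma. The covariance of $Y_{(S\cup R)\setminus\{1\}}$ is $\succeq I$, so the new covariance is positive definite for small $\eta$, and $Y'$ exists.

By (P), all $X_j$ have the same mean and the same covariances with $Y_S$. This gives part 1.

For part 3, note that the moment generating function of $Y'$ at $w$ is that of $(Y_S,X_R)$ multiplied by $\exp(w^\top\Delta w/2)$. Their moments of degree $p\le D$ therefore differ by a sum of terms whose number is bounded in terms of $D$. Each term is a product of $q\ge1$ entries of $\Delta$ and a moment of $(Y_S,X_R)$ of degree $p-2q$. By (8), the difference lies in $C\eta\mathcal M_p$. Finally, replace each factor $X_j$ by $Y_j$, one at a time. By (7), this changes the moment by another element of $C\eta\mathcal M_p$. ∎

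### D.4 Proof of Lemma B.4

We use the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998). If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\kappa$ for some $C$ and $\kappa>0$.

Consider all pairs of $k$-component Gaussian mixtures on $\mathbb R^{2k+3}$, possibly degenerate, whose means and covariances have entries in $[-1,1]$. Their parameters form a compact semialgebraic set that depends only on $k$. Let $f$ be the largest absolute difference between their moments of degree at most $4^{2k}$. Let $g$ be the Wasserstein distance between their mixing measures, with the maximum norm on means and covariances.

Both functions are continuous and semialgebraic; for $g$ this follows from the Tarski–Seidenberg theorem. If $f=0$, the two mixtures are equal by the last assertion of Lemma B.1, and then $g=0$ by linear independence. Hence $g\le Cf^\kappa$ with $\kappa=\kappa(k)$.

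Now apply (4), with $H$ as the set of all items, to the $2k$ types of $\mu$ and $\nu$. The two resulting mixtures of the laws of $\gamma_aY_{V\setminus\{1\}}$ have moments of degree at most $4^{2k}$ within $C\|P^H_\mu-P^H_\nu\|_1$ of each other. After a common rescaling that depends only on $B$, they belong to the compact set above. So their mixing measures are within $C\|P^H_\mu-P^H_\nu\|_1^\kappa$.

The coordinates $y_e$ are unchanged by scaling. They are Lipschitz functions of these means and covariances, because $\operatorname{Var}_a(\gamma_aY_2)\ge2/(3B)$. The bound on $W_V$ follows. ∎

## References

- Aldous, D. (1977). Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
- Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback. *STOC*.
- Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.
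- Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Brunel, A. and Sucheston, L. (1974). On B-convex Banach spaces. *Mathematical Systems Theory*.
- Cherapanamjeri, Y., Daskalakis, C., Farina, G. and Mohammadpour, S. (2025). Learning correlated reward models: statistical barriers and opportunities. arXiv preprint.
- DeVore, R., Petrova, G. and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*.
- Jin, T., Xu, P., Gu, Q. and Farnoud, F. (2019). Rank aggregation via heterogeneous Thurstone preference models. arXiv:1912.01211.
- Kalai, A., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
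- Liu, A. and Moitra, A. (2018). Efficiently learning mixtures of Mallows models. *FOCS*.
- Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. *STOC*.
- Liu, A. and Moitra, A. (2022). Learning GMMs with nearly optimal robustness guarantees. *COLT*.
- Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *FOCS*.
- Nguyen, D. and Zhang, A. Y. (2023). Efficient and accurate learning of mixtures of Plackett–Luce models. *AAAI*.
- Oh, S. and Shah, D. (2014). Learning mixed multinomial logit model from ordinal data. *NIPS*.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*.
- Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review*.
- Zhao, Z., Piech, P. and Xia, L. (2016). Learning mixtures of Plackett–Luce models. *ICML*.
- Zhao, Z., Villamil, T. and Xia, L. (2018). Learning mixtures of random utility models. *AAAI*.
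- Zhao, Z. and Xia, L. (2019). Learning mixtures of Plackett–Luce models from structured partial orders. *NeurIPS*.
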